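# Phenotype control and exact reduction of Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables a Boolean network needs if its control strategies for a given phenotype are to remain exactly the same. Interventions permanently fix some of $k$ controllable variables, and the reduced network may have arbitrary update functions. For control of minimal trap spaces and of attractors (synchronous, asynchronous, general asynchronous), we determine the worst-case number of auxiliary variables for every family of admissible interventions, up to an additive $O(\log k)$. This number is $(\log_2 3-1)k+O(\log k)$ if all interventions are admissible, and $O(\log k)$ if they fix at most $0.227k$ variables. One reduced network can serve all four types of control. Value propagation behaves differently: it requires no auxiliary variable if only knockouts are admissible, but at least $s-O(\log k)$ in the worst case if all interventions on at most $s\le k/2$ variables are.

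## 1 Introduction

A Boolean model of a biological system usually contains many more variables than an experimenter can act on or measure. When the model is used to search for interventions, one would like to discard the remaining ones. The standard tool is the elimination of a variable by substitution of its update function (Naldi et al., 2011; Veliz-Cuba, 2011). It retains the fixed points, but can create cyclic attractors (Schwieger and Tonello, 2024; Pastva et al., 2024). Other methods merge equivalent variables (Argyris et al., 2021) or rebuild an acyclic module while keeping the synchronous attractors (Perrot et al., 2020).

In phenotype control, some variables are held constant so that the long-term behaviour satisfies a given condition. This behaviour can be described by the attractors of a chosen update scheme (Cifuentes Fontanals et al., 2020), by the minimal trap spaces (Riva et al., 2023), or by the values that the intervention propagates through the network (Samaga et al., 2010). The search is commonly restricted to designated controllable variables and to interventions of limited size (see e.g. Moon et al., 2026).

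Tonello and Paulevé (2024) studied how these types of control react to elimination. They proved that strategies by value propagation are never lost. They also proved that removing a *mediator*, a variable that shares no regulator with its targets, leaves value propagation and control of minimal trap spaces unchanged, provided the variable is neither controlled nor part of the phenotype. In most other situations, their examples show that strategies can both appear and disappear.

These examples concern one reduction method, and leave open whether another could do better. Here we consider all methods at once. We call a network an *exact reduction* of another if the same admissible interventions succeed in both, and we count the auxiliary variables that it needs. The question is analogous to that of mimicking networks for flows (Hagerup et al., 1998). We are not aware of earlier bounds for phenotype control. We place no restriction on the update functions of the reduced network. Our lower bounds therefore apply to every method, while our upper bounds concern existence and do not give efficient algorithms.

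We first introduce the *density* of a family of interventions (Section 2). We then construct small networks in which the strategies for minimal trap spaces and for the three update schemes are four arbitrarily prescribed sets (Section 3). For these four types of control, the worst-case number of auxiliary variables turns out to be the logarithm of the density, up to $O(\log k)$, where $k$ is the number of controllable variables (Theorem 4.1). This yields a threshold in the size of the interventions (Corollary 4.4). Value propagation has no such threshold (Theorem 4.7), although it can be preserved without any auxiliary variable when only knockouts are allowed (Theorem 4.6).

## 2 Definitions and background

We write $\mathbb B=\{0,1\}$, $\Sigma=\{0,1,\star\}$ and $[k]=\{1,\dots,k\}$. Logarithms are in base 2. A Boolean network with components $V$ is a map $f\colon\mathbb B^V\to\mathbb B^V$. For a state $x$, we denote by $\bar x^j$ the state with component $j$ flipped, and by $|x|$ its weight, that is, its number of ones. Elements of $\Sigma^V$ are identified with *subspaces* of $\mathbb B^V$, the symbol $\star$ marking the *free* components. A set of components used as a subscript denotes projection.

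### 2.1 Update schemes, attractors, trap spaces

A component $i$ is *unstable* at $x$ if $f_i(x)\ne x_i$. A transition flips one unstable component in the asynchronous dynamics (AD), all of them in the synchronous dynamics (SD), and any nonempty set of them in the general asynchronous dynamics (GD). An *attractor* is a minimal nonempty set of states that no transition leaves. A *trap space* is a subspace $Z$ with $f(Z)\subseteq Z$.

Let $\Phi_f(Z)$ be the smallest subspace containing $f(Z)$. The map $\Phi_f$ is monotone, and its iterates on $\mathbb B^V$ decrease to a subspace $\phi(f)$ with $\Phi_f(\phi(f))=\phi(f)$. Call $Z$ *saturated* for $f$ if $Z\subseteq\Phi_f(Z)$. This means that $Z_i=b$ whenever $f_i$ is constantly $b$ on $Z$. By monotonicity, $\phi(f)$ contains every saturated subspace.

For $\tau\in\{\mathrm{AD},\mathrm{SD},\mathrm{GD}\}$, let $R_\tau(f)$ be the union of the attractors of the dynamics $\tau$. Let $R_{\mathrm{MTS}}(f)$ be the union of the minimal trap spaces, and set $R_{\mathrm{VP}}(f)=\phi(f)$. The last set contains the other four. We call these five values of $\tau$ *types*.

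We write $f\times g$ for the disjoint union of two networks.

**Lemma 2.1.** *For every type $\tau$, $R_\tau(f\times g)=R_\tau(f)\times R_\tau(g)$.*

*Proof.* A state is in an attractor if and only if it can be reached back from every state that it reaches. For AD and GD, reachability in $f\times g$ amounts to reachability in each factor. For SD, the states in attractors are the periodic points. Trap spaces and the map $\Phi$ are computed factor by factor. ∎

### 2.2 Control strategies

We fix a set $U=[k]$ of *controllable* components, with $k\ge1$, and a *readout* $p\notin U$. The phenotype is $P=\{x: x_p=1\}$. All other components are *auxiliary*.

An *intervention* is a subspace $S\in\Sigma^k$, and its *size* is the number of components that it fixes. The network $C(f,S)$ is obtained from $f$ by replacing $f_i$ with the constant $S_i$ for each $i$ fixed in $S$. We say that $S$ is a *$\tau$-strategy* for $f$ if
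$$R_\tau(C(f,S))\subseteq P.$$
These are the notions of attractor control, MTS control and control by value propagation of Tonello and Paulevé (2024).

Write $S^\star=\{x: x_U\in S\}$. The subspaces
$$Z^S_0=S^\star,\qquad Z^S_{t+1}=\Phi_{C(f,S)}(Z^S_t)\tag{1}$$
decrease to $\phi(C(f,S))$, because $\Phi_{C(f,S)}(\mathbb B^V)\subseteq S^\star$. For every type, the set $R_\tau(C(f,S))$ therefore lies in $S^\star$ and depends only on the restriction of $f$ to $S^\star$.

A *marked network* $(g,A)$ is a network without readout, together with a set $A$ of states. We denote by $g^A$ the network obtained by adding a readout whose update function is $0$ on $A$ and $1$ elsewhere. An intervention $S$ *fails* for $(g,A)$ in type $\tau$ if $R_\tau(C(g,S))$ meets $A$.

**Lemma 2.2.** *$S$ is a $\tau$-strategy for $g^A$ if and only if it does not fail for $(g,A)$ in type $\tau$.*

*Proof.* The minimal trap spaces of $C(g^A,S)$ are the sets $M\times E$, where $M$ is a minimal trap space of $C(g,S)$ and $E$ is the set of values of the readout function on $M$. The same description holds for $\phi$.

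In each dynamics, a transition of $C(g^A,S)$ projects to a transition of $C(g,S)$ or to no move, and every transition of $C(g,S)$ lifts, whatever the value of $p$. The attractors of $C(g,S)$ are thus the projections of those of $C(g^A,S)$. Take an attractor $B$ of the latter. If its projection avoids $A$, then $B\cap P$ is nonempty and no transition leaves it, so $B\subseteq P$. Otherwise, a state of $B$ that projects into $A$ is outside $P$ or has a successor outside $P$. ∎

Taking for $A$ the complement of an arbitrary phenotype shows that a single readout is no restriction.

### 2.3 Exact reductions

Fix a family $\mathcal I\subseteq\Sigma^k$ of *admissible* interventions. The main examples are the knockouts $\{0,\star\}^k$ and the family $\mathcal I_s$ of all interventions of size at most $s$.

**Definition 2.3.** Let $f$ and $g$ have the same controllable components and readout. We say that $g$ is a *$\tau$-exact reduction* of $f$ if the two networks have the same $\tau$-strategies in $\mathcal I$. We denote by $h_\tau(\mathcal I)$ the least $h$ such that every network, of any size, has a $\tau$-exact reduction with at most $h$ auxiliary components.

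By Lemma 2.1, isolated components do not affect the strategies. We can therefore always assume that there are exactly $h$ auxiliary components.

**Example 2.4.** Take $k=1$ and $f(x,v,x_p)=(\bar x,\ x,\ xv\vee\bar x\bar v)$. In every type, $0$ and $1$ are strategies and $\star$ is not. Eliminating $v$ gives $(\bar x,1)$, for which $\star$ is a strategy.

No other way of removing $v$ does better. If $0$ and $1$ are strategies for a network $g$ on $(x,x_p)$, then $g_p$ is constantly $1$, and $\star$ is a strategy too. If only knockouts are admissible, however, $(\bar x,\bar x)$ is an exact reduction.

**Definition 2.5.** The *density* $\delta(\mathcal I)$ is the least $\delta\ge1$ such that every set $X\subseteq\mathbb B^k$ contains at most $\delta|X|$ members of $\mathcal I$.

Each state lies in $2^k$ subspaces, so $\delta(\mathcal I)\le2^k$.

**Lemma 2.6.** *The knockouts have density $1$, and*
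$$\delta(\mathcal I_s)=\max\Big\{1,\ 2^{-k}\sum_{j\le s}2^j\binom kj\Big\}.$$
*In particular, $\delta(\Sigma^k)=(3/2)^k$.*

*Proof.* A knockout is determined by its state of largest weight, which gives the first claim. For the second, let each member of $\mathcal I_s$ spread a unit mass evenly over its states. By symmetry, every state receives mass $|\mathcal I_s|/2^k$. A set $X$ thus contains at most $|X||\mathcal I_s|/2^k$ members, with equality for $X=\mathbb B^k$. ∎

## 3 Networks with prescribed control strategies

Throughout this section we set
$$m=\lceil\log\delta(\mathcal I)\rceil+1,\qquad \ell=\lceil\log(k+1)\rceil.$$
Under an intervention $S$, a network can only use the part of its truth table that lies over $S$. We begin by reserving a place there for each admissible $S$. The idea recalls coding for memories with stuck cells (Kuznetsov and Tsybakov, 1974).

**Lemma 3.1.** *There is an injective map $S\mapsto(a_S,y_S)$ from $\mathcal I$ to $\mathbb B^k\times\mathbb B^m$ such that $a_S\in S$ and the first bit of $y_S$ is the parity of $|a_S|$.*

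*Proof.* If a subfamily of $\mathcal I$ has union $X$, it has at most $\delta(\mathcal I)|X|\le|X\times\mathbb B^{m-1}|$ members. By Hall's marriage theorem, the sets $S\times\mathbb B^{m-1}$ have distinct representatives. It remains to add the parity bit. ∎

### 3.1 Attractors

**Proposition 3.2.** *For every $\mathcal B\subseteq\mathcal I$ there is a marked network with $m+\ell+1$ auxiliary components for which, in each of AD, SD and GD, the failing interventions are exactly the members of $\mathcal B$.*

*Proof.* The states are the triples $(x,y,c)\in\mathbb B^k\times\mathbb B^m\times\mathbb B^{\ell+1}$. Choose distinct states $c_1,c_1',\dots,c_k,c_k'$ of $\mathbb B^{\ell+1}$ such that cyclically consecutive ones are neighbours, and set $c_{k+1}=c_1$. To obtain them, follow a path with $k$ states in $\mathbb B^\ell\times\{0\}$ and return along its copy in $\mathbb B^\ell\times\{1\}$.

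To each $S\in\mathcal B$ we associate a cycle of states, its *track*. Along the track $y$ equals $y_S$, and we omit it from the notation. With $a=a_S$, the track consists of the following segments, for $j=1,\dots,k$:
$$
\begin{aligned}
&(a,c_j)\to(\bar a^j,c_j)\to(\bar a^j,c_j')\to(a,c_j')\to(a,c_{j+1}) &&\text{if $j$ is free in $S$},\\
&(a,c_j)\to(a,c_j')\to(a,c_{j+1}) &&\text{if $j$ is fixed in $S$}.
\end{aligned}
$$
For $j$ fixed in $S$, we call $(\bar a^j,c_j)$ and $(\bar a^j,c_j')$ *exits* of $S$.

A track state or an exit determines $S$. Indeed, $c$ gives $j$, the parity bit tells whether $a_S$ is $x$ or $\bar x^j$, and $(a_S,y_S)$ gives $S$. Hence the tracks are disjoint and contain no exit.

Let $g$ map each track state to the next one, with one exception: for $j$ fixed in $S$, the image of $(a,c_j)$ is $(\bar a^j,c_j')$. All states outside the tracks are fixed points. We mark the states $(a_S,y_S,c_1')$, for $S\in\mathcal B$.

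Under the intervention $S\in\mathcal B$, each state on the track of $S$ has exactly one unstable component, and flipping it gives the next state. The track is an attractor in all three dynamics, so $S$ fails.

Conversely, suppose that an attractor $B$ of $C(g,T)$ contains the marked state of some $S\in\mathcal B$. Then $a_S\in T$. The marked state is not a fixed point, so $B$ contains no fixed point. Within $T^\star$, a transition from a track state leads either to the next state or to an exit, and exits are fixed points. Hence $B$ contains the whole track, and every component free in $S$ is free in $T$.

If some $j$ were fixed in $S$ and free in $T$, then $(a,c_j)$ would have a transition to an exit, in each of the three dynamics. So $S$ and $T$ have the same free components. Both contain $a_S$, and therefore $T=S$. ∎

### 3.2 Minimal trap spaces

Here the roles are reversed. The states reserved by Lemma 3.1 now record the successful interventions, each of which makes a large trap space non-minimal.

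**Proposition 3.3.** *For every $\mathcal C\subseteq\mathcal I$ there is a marked network with $m+2\ell+3$ auxiliary components for which the interventions failing in type MTS are exactly those outside $\mathcal C$.*

*Proof.* The *range* of an intervention is the pair formed by the smallest and the largest weight of its states. Interventions with the same range have the same dimension. For integers $0\le w,w'<2^\ell$, define a network $g^{w,w'}$ on the states $(x,y,z)\in\mathbb B^k\times\mathbb B^m\times\mathbb B$ as follows.

- (a) If $z=1$ and $w\le|x|\le w'$ does not hold, no component is unstable.
- (b) If $(x,y,z)=(a_S,y_S,1)$ for some $S\in\mathcal C$ of range $(w,w')$, the unstable components are those fixed in $S$.
- (c) At all other states, all components are unstable.

For an intervention $T$, we claim that the following are equivalent:

1. some minimal trap space of $C(g^{w,w'},T)$ contains a state with $z=0$, a state with $|x|=w$ and a state with $|x|=w'$;
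2. $T$ has range $(w,w')$ and $T\notin\mathcal C$.

Observe first that a trap space inside $T^\star$ that contains a state of kind (c) is equal to $T^\star$.

Assume 1. States with $z=0$ are of kind (c), so $T^\star$ is a minimal trap space, and in particular it contains no fixed point. By (a), all weights in $T$ lie between $w$ and $w'$. Both values are attained, so $T$ has range $(w,w')$. If $T$ were in $\mathcal C$, then $(a_T,y_T,1)$ would be a fixed point. This proves 2.

Assume 2. It suffices to show that $T^\star$ is minimal. It contains no state of kind (a), so a smaller trap space $M$ would consist of states of kind (b). Because of the parity bit, two such states cannot differ in just one controllable component. Hence all controllable components are fixed in $M$.

Take a state $(a_S,y_S,1)$ in $M$. Every component fixed in $S$ must be fixed in $T$, since otherwise flipping it would lead out of $M$. As $a_S\in T$, we get $T\subseteq S$. The dimensions agree, so $T=S\in\mathcal C$, a contradiction. The claim follows.

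Now store $w$ and $w'$ in $2\ell$ components that never change, and let $(x,y,z)$ follow $g^{w,w'}$. Add two components $e$ and $e'$ whose update functions are the indicators of $|x|=w$ and $|x|=w'$. Mark the states with $z=0$ and $e=e'=1$.

Under an intervention $T$, a minimal trap space is given by a choice of $(w,w')$ and of a minimal trap space $M$ of $C(g^{w,w'},T)$, with $e$ and $e'$ ranging over the values of their update functions on $M$. It meets the marked set exactly when $M$ is as in 1. By the claim, such a choice exists if and only if $T\notin\mathcal C$. ∎

### 3.3 Independence of the four types

Tonello and Paulevé (2024) showed by examples that attractor control and MTS control do not imply each other. In fact the four sets of strategies can be chosen independently, at almost no extra cost.

**Theorem 3.4.** *Let $\mathcal C_{\mathrm{AD}},\mathcal C_{\mathrm{SD}},\mathcal C_{\mathrm{GD}},\mathcal C_{\mathrm{MTS}}$ be arbitrary subfamilies of $\mathcal I$. There is a network with at most*
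$$\lceil\log\delta(\mathcal I)\rceil+2\lceil\log(k+1)\rceil+10$$
*auxiliary components whose set of $\tau$-strategies in $\mathcal I$ is $\mathcal C_\tau$, for each of these four types $\tau$.*

*Proof.* We first give, for each of the four types $\tau$, a network $q_\tau$ and a state $r_\tau$ such that, among these types, $r_\tau\in R_{\tau'}(q_\tau)$ holds exactly for $\tau'=\tau$. We use the cycle
$$\Gamma\colon\quad100\mapsto101\mapsto001\mapsto011\mapsto010\mapsto110\mapsto100,$$
which is an attractor in all three dynamics and spans $\mathbb B^3$. Both $\Gamma$ and the network $q_{\mathrm{AD}}$ below are familiar from examples of attractors outside minimal trap spaces (Tonello and Paulevé, 2024; Pastva et al., 2024).

- Let $q_{\mathrm{SD}}(x_1,x_2)=(x_2,x_1)$ and $r_{\mathrm{SD}}=01$. This state is periodic, while $R_{\tau'}=\{00,11\}$ for the other three types.
- Let both components of $q_{\mathrm{AD}}$ have update function $x_1x_2\vee\bar x_1\bar x_2$, and let $r_{\mathrm{AD}}=00$. The set $\{00,01,10\}$ is an asynchronous attractor, while $R_{\tau'}=\{11\}$ for the other three types.
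- Let $q_{\mathrm{MTS}}$ extend $\Gamma$ by $000\mapsto001$ and $111\mapsto011$, and let $r_{\mathrm{MTS}}=000$. The only attractor is $\Gamma$, and the only trap space is $\mathbb B^3$.
- Let both components of a network $q$ on $\mathbb B^2$ have update function $\bar x_1\bar x_2$. Then $R_{\mathrm{AD}}(q)=\{00,01,10\}$, $R_{\mathrm{SD}}(q)=\{00,11\}$ and $R_{\mathrm{GD}}(q)=\mathbb B^2$. Let $q'$ extend $\Gamma$ by fixing $000$ and $111$, so that $R_{\mathrm{MTS}}(q')=\{000,111\}$. By Lemma 2.1, we can take $q_{\mathrm{GD}}=q\times q\times q'$ and $r_{\mathrm{GD}}=(11,01,100)$.

Propositions 3.2 and 3.3 give marked networks $(g_\tau,A_\tau)$ whose admissible interventions failing in type $\tau$ are those outside $\mathcal C_\tau$. By Lemma 2.1, the marked network $(g_\tau\times q_\tau,\ A_\tau\times\{r_\tau\})$ has the same failing interventions in type $\tau$, and none in the other three types. It has at most $\max\{m+\ell+8,\ m+2\ell+6\}\le m+2\ell+7$ auxiliary components.

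Pad these four networks with isolated components so that they share one state space. Add two components that never change, and let their values select the network to follow and the marked set. An intervention fails for the resulting marked network if and only if it fails for one of the four. Adding the readout as in Lemma 2.2 gives the required network, with at most $m+2\ell+9$ auxiliary components. ∎

## 4 Phenotype control and exact reduction

We can now address the two questions that motivate this work.

**Question 1.** How many auxiliary components are needed, in the worst case, to preserve the admissible control strategies?

**Question 2.** Does the answer depend on the type of control?

Table 1 collects the main cases. We write $H$ for the binary entropy function, and $\sigma^*=0.2270\ldots$ for the solution of $H(\sigma)+\sigma=1$ in $[0,2/3]$.

| Admissible interventions | AD, SD, GD, MTS | VP |
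|---|---|---|
| knockouts | $O(\log k)$ | $0$ |
| size at most $\sigma k$, with $\sigma\le\sigma^*$ | $O(\log k)$ | $\ge\sigma k-O(\log k)$ |
| size at most $\sigma k$, with $\sigma^*\le\sigma\le2/3$ | $(H(\sigma)+\sigma-1)k+O(\log k)$ | $\ge\min\{\sigma,\frac12\}k-O(\log k)$ |
| all | $(\log3-1)k+O(\log k)$ | $\ge(\log3-1)k-O(\log k)$ |

*Table 1. The number $h_\tau(\mathcal I)$. For value propagation it is always at most $k$.*

### 4.1 Control of attractors and minimal trap spaces

**Theorem 4.1.** *For every $\mathcal I\subseteq\Sigma^k$ and $\tau\in\{\mathrm{AD},\mathrm{SD},\mathrm{GD},\mathrm{MTS}\}$,*
$$\log\delta(\mathcal I)-2\log(k+1)-2\ \le\ h_\tau(\mathcal I)\ \le\ \lceil\log\delta(\mathcal I)\rceil+2\lceil\log(k+1)\rceil+10.$$
*The upper bound is achieved by a reduction that is exact for the four types simultaneously. The lower bound also holds for $\tau=\mathrm{VP}$.*

For the lower bound we generalize Example 2.4. Write $[x,v]$ for the smallest subspace containing $x,v\in\mathbb B^k$. Given $d$ and a family $\mathcal B$ of $d$-dimensional subspaces of $\mathbb B^k$, let $f^{\mathcal B}$ be the network on the states $(x,v,x_p)$ defined by
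$$x_i\mapsto\bar x_i,\qquad v_i\mapsto x_i,\qquad x_p\mapsto\begin{cases}0&\text{if }[x,v]\in\mathcal B\text{ or }\dim[x,v]>d,\\ 1&\text{otherwise.}\end{cases}$$
Its $k$ auxiliary components are plain copies, and substitution would eliminate all of them.

**Lemma 4.2.** *In each of the five types, $S$ is a strategy for $f^{\mathcal B}$ if and only if $\dim S\le d$ and $S\notin\mathcal B$.*

*Proof.* Propagation confines $x$ and $v$ to $S$, so that $[x,v]\subseteq S$. If $\dim S\le d$ and $S\notin\mathcal B$, the readout function is then constantly $1$. Thus $S$ is a VP-strategy, and hence a strategy in every type.

Otherwise, choose $x$ and $v$ with $[x,v]=S$. The readout function vanishes at $(x,v)$. Without its readout, the controlled network is a product of networks on the pairs $(x_i,v_i)$. If $i$ is fixed in $S$, the chosen pair is a fixed point of its factor. If $i$ is free, the pair is $01$ or $10$. These two states form a synchronous cycle, and the asynchronous dynamics of the factor is strongly connected. By Lemmas 2.1 and 2.2, $S$ is not a strategy in any type. ∎

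*Proof of Theorem 4.1.* For the upper bound, apply Theorem 3.4 to the four sets of admissible strategies of the given network.

The lower bound is a local version of the counting argument of Shannon (1949). Set $\delta=\delta(\mathcal I)$ and $h=h_\tau(\mathcal I)$. We may assume $\delta>1$ and, since $\delta\le2^k$, also $h\le k$. Choose a nonempty $X\subseteq\mathbb B^k$ containing exactly $\delta|X|$ members of $\mathcal I$. Among them there is a family $\mathcal L$ of at least $\delta|X|/(k+1)$ subspaces of the same dimension $d$.

For each $\mathcal B\subseteq\mathcal L$, take a $\tau$-exact reduction of $f^{\mathcal B}$ with $h$ auxiliary components. It has $N=k+1+h\le2(k+1)$ components in total. Its restriction to $X\times\mathbb B^{h+1}$ determines which members of $\mathcal L$ are strategies, and hence determines $\mathcal B$, by Lemma 4.2. This restriction is described by $N|X|2^{h+1}$ bits. Therefore
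$$\frac{\delta|X|}{k+1}\le|\mathcal L|\le N|X|2^{h+1}\le4(k+1)|X|2^h,$$
which gives the bound. ∎

**Remark 4.3.** One often enumerates only the *minimal* strategies, those not contained, as subspaces, in another admissible strategy. The lower bound still holds if only these must be preserved. A network with the same minimal strategies as $f^{\mathcal B}$ has no admissible strategy of dimension larger than $d$. Its strategies in $\mathcal L$ are thus all minimal, and they again determine $\mathcal B$.

**Corollary 4.4.** *Let $\tau\in\{\mathrm{AD},\mathrm{SD},\mathrm{GD},\mathrm{MTS}\}$.*

1. *If $\mathcal I$ is the family of knockouts, or $\mathcal I=\mathcal I_s$ with $s\le\sigma^*k$, then $h_\tau(\mathcal I)\le2\lceil\log(k+1)\rceil+10$.*
2. *If $\sigma^*\le\sigma\le2/3$, then $h_\tau(\mathcal I_{\lfloor\sigma k\rfloor})=(H(\sigma)+\sigma-1)k+O(\log k)$.*
3. *If $s\ge2k/3$, then $h_\tau(\mathcal I_s)=(\log3-1)k+O(\log k)$.*

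*Proof.* We combine Theorem 4.1 with Lemma 2.6. For $s\le\sigma^*k$ we have
$$\sum_{j\le s}2^j\binom kj\le2^{\sigma^*k}\,2^{H(\sigma^*)k}=2^k,$$
so the density is $1$. The other statements follow from $\log\binom kj=kH(j/k)+O(\log k)$, since $H(\sigma)+\sigma$ increases up to $\sigma=2/3$, where it takes its maximum value $\log3$. ∎

### 4.2 Control by value propagation

Elimination can create strategies by value propagation, as in Example 2.4. We show that this can be avoided by keeping one extra component for each controllable component that is *two-sided*, that is, fixed to $0$ by some admissible intervention and to $1$ by another. We start with a comparison of the sequences (1) for different interventions on the same network $f$.

**Lemma 4.5.** *Let $S,S'\in\Sigma^k$ and $Z=\phi(C(f,S))$. If $Z_U\subseteq S'$ and $Z_U$ meets $(Z_t^{S'})_U$, then $Z\subseteq Z_t^{S'}$.*

*Proof.* We have $Z\subseteq Z_0^{S'}$. Suppose that $Z\subseteq Z_r^{S'}$ for some $r<t$, and let $j$ be fixed to $b$ in $Z_{r+1}^{S'}$. We show that $Z_j=b$.

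This is clear if $S'$ fixes $j$. Otherwise $f_j$ is constantly $b$ on $Z_r^{S'}$, and hence on $Z$. If $S$ does not fix $j$, then $Z_j=b$ by saturation. If $S$ fixes $j$, then $j$ is fixed in both $Z_U$ and $(Z_t^{S'})_U$. These subspaces meet, so again $Z_j=b$. ∎

**Theorem 4.6.** *Let $K\subseteq U$ be the set of two-sided components of $\mathcal I$, and let $O$ be any set of non-controllable components of a network $f$. There is a network $g$, with components $U\cup O$ and $|K|$ further components, such that*
$$\phi(C(g,S))_{U\cup O}=\phi(C(f,S))_{U\cup O}\qquad\text{for all }S\in\mathcal I.$$
*In particular $h_{\mathrm{VP}}(\mathcal I)\le|K|$, and knockouts require no auxiliary component.*

*Proof.* After exchanging the values of some components, we may assume that no admissible intervention fixes a component of $U\setminus K$ to $1$. The states of $g$ are the pairs $(x,v)\in\mathbb B^{U\cup O}\times\mathbb B^K$, and $v_j$ has update function $x_j$.

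A *rule* for $i\in U\cup O$ is a triple $(S,t,b)$ with $S\in\mathcal I$, such that $i$ is free in $Z_t^S$ and fixed to $b$ in $Z_{t+1}^S$. In this case $f_i$ is constantly $b$ on $Z_t^S$. The rule *applies* at $(x,v)$ if
$$x_U\in(Z_t^S)_U\quad\text{and}\quad v\in S_K.$$
This condition does not involve $x_i$. We set $g_i(x,v)=b$ if a rule $(S,t,b)$ for $i$ applies, and $g_i(x,v)=\bar x_i$ if none does.

To see that $g_i$ is well defined, regard $x_U$ as an intervention. If $(S,t,b)$ applies, Lemma 4.5 gives $\phi(C(f,x_U))\subseteq Z_t^S$. So $b$ is the value of $f_i$ on $\phi(C(f,x_U))$, whichever rule is used.

Fix $S\in\mathcal I$, and set $Z=\phi(C(f,S))$ and $W=\phi(C(g,S))$. On $W$ we have $x_U\in S$ and $v\in S_K$. If $W_{U\cup O}\subseteq(Z_t^S)_{U\cup O}$, then all rules of the form $(S,t,b)$ apply throughout $W$. Since $W$ is saturated, the same inclusion holds for $t+1$. By induction, $W_{U\cup O}\subseteq Z_{U\cup O}$.

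For the reverse inclusion, it suffices to show that $W'=Z_{U\cup O}\times Z_K$ is saturated for $C(g,S)$. The condition holds for the components $v_j$ and for those fixed by $S$. Let $i$ be any other component. If $Z_i=b\in\mathbb B$, some rule $(S,t,b)$ for $i$ applies throughout $W'$, and the condition holds.

If $Z_i=\star$, we must show that $g_i$ is not constant on $W'$. Choose $(x,v)\in W'$ with $x_j=1$ for all $j\in U$ free in $Z$, and $v_j=0$ for all $j\in K$ free in $Z$. Suppose that a rule $(S',t,b)$ for $i$ applies there. Then $S'$ fixes no component $j$ that is free in $Z$: for $j\in K$ because $x_j\ne v_j$, and for $j\notin K$ because $x_j=1$. As $x_U\in S'$, we get $Z_U\subseteq S'$.

Lemma 4.5 now gives $Z\subseteq Z_t^{S'}$. So $f_i$ is constant on $Z$, contradicting $Z_i=\star$. Hence no rule for $i$ applies at $(x,v)$, nor at $(\bar x^i,v)$, and $g_i$ takes different values at these two states of $W'$. ∎

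When both values can be imposed, value propagation is expensive even for interventions below the threshold of Corollary 4.4. The reason is that propagation only tests whether functions are constant on subspaces, and on large subspaces these tests are far from independent.

We will use the following observation. Suppose that $i\in U$ is free in $S$ and fixed to $b$ in $\phi(C(g,S))$, and let $S'$ be obtained from $S$ by fixing $i$ to $b$. Then $\phi(C(g,S))$ is saturated for $C(g,S')$, so
$$\phi(C(g,S))\subseteq\phi(C(g,S')).\tag{2}$$

**Theorem 4.7.** *For $1\le s\le k$,*
$$h_{\mathrm{VP}}(\mathcal I_s)\ge\min\{s,k/2\}-3\log(k+1)-6.$$

*Proof.* The left-hand side does not decrease with $s$, so we may assume $s\le\lceil k/2\rceil$. Set $h=h_{\mathrm{VP}}(\mathcal I_s)\le k$ and $N=k+1+h$. Let $\mathcal L$ be the family of interventions of size $s-1$, and $d=k-s+1$ their dimension. For each $\mathcal B\subseteq\mathcal L$, take a VP-exact reduction $g$ of $f^{\mathcal B}$ with $h$ auxiliary components. By Lemma 4.2, every intervention of size $s$ is a VP-strategy for $g$.

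Let $\mathcal Q$ be the set of subspaces $Q$ of $\mathbb B^N$ with $Q_U\in\mathcal L$. For each component $i$ and each $b\in\mathbb B$, define
$$\mathcal Q_{i,b}=\{Q\in\mathcal Q: g_i\text{ is constantly }b\text{ on }Q\}.$$

These $2N$ families determine $\mathcal B$. Given $S\in\mathcal L$, they allow us to compute the sequence (1) for $g$ up to its first term outside $\mathcal Q$. If there is no such term, we obtain the limit and see whether $S$ is a strategy. If there is one, a further controllable component has become fixed. Then (2) applies with an intervention $S'$ of size $s$, and $S$ is a strategy.

We count the possible families by a dimension argument. The indicator function of $Q\in\mathcal Q$ is a real multilinear polynomial of degree $s-1$ in the controllable components, multiplied by a function of the other $h+1$ components. All these indicators lie in a vector space of dimension
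$$D=2^{h+1}\sum_{j<s}\binom kj\le2^{h+1}s\binom k{s-1}.$$

Choose a maximal linearly independent set among the indicators of the members of $\mathcal Q_{i,b}$. Every function in its span vanishes wherever $g_i\ne b$. Hence $Q\in\mathcal Q$ belongs to $\mathcal Q_{i,b}$ if and only if its indicator is in this span. Each family is thus determined by at most $D$ subspaces, which leaves at most $(3^N+1)^D\le4^{ND}$ possibilities for it.

It follows that $2^{|\mathcal L|}\le4^{2N^2D}$, so
$$2^{s-1}\binom k{s-1}=|\mathcal L|\le4N^2D\le32(k+1)^3\,2^h\binom k{s-1}.$$
Therefore $h\ge s-3\log(k+1)-6$. ∎

The network of Theorem 4.6 preserves the VP-strategies for all phenotypes defined on $O$ at once. For this stronger requirement and $\mathcal I=\Sigma^k$, its size cannot be improved.

**Proposition 4.8.** *There is a network $f$, with a set $O$ of $k$ non-controllable components, such that every network $g$ satisfying $\phi(C(g,S))_O=\phi(C(f,S))_O$ for all $S\in\Sigma^k$ has at least $k$ components outside $U\cup O$.*

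*Proof.* Let $x$ and $v$ be updated as in $f^{\mathcal B}$. Let $O=\{o_1,\dots,o_k\}$, where the update function of $o_j$ is $1$ exactly when $x$ and $v$ agree in at least $j$ positions. An intervention of size $s$ fixes $o_1,\dots,o_s$ to $1$ by propagation, and leaves the rest of $O$ free.

Take $g$ as in the statement, and write $W(S)=\phi(C(g,S))$. We have $W(S)_U=S$ for all $S$, since otherwise (2) would fix one component of $O$ too many.

Let $S$ have size $s<k$, let $i$ be free in $S$, and let $S^b$ be obtained by fixing $i$ to $b$. Lemma 4.5, applied to $g$, gives $W(S^b)\subseteq W(S)$. We claim that, for some $b$, the subspace $W(S^b)$ fixes more components outside $U\cup O$ than $W(S)$ does.

Suppose not. Then each $W(S^b)$ differs from $W(S)$ only in $i$ and in $o=o_{s+1}$. Consider the last term of the sequence (1) for $g$ and $S^b$ in which $o$ is free. This term contains $W(S)\cap\{x_i=b\}$, and $g_o$ is constantly $1$ on it. As this holds for both values of $b$, the function $g_o$ is constant on $W(S)$. But $W(S)$ is saturated and leaves $o$ free, a contradiction.

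Applying the claim $k$ times, starting from the intervention of size $0$, gives $k$ components outside $U\cup O$. ∎

## 5 Conclusion

The loss of control information under elimination is not only a defect of substitution. When all interventions on $k$ components are admissible, some networks have no exact reduction with fewer than $(\log3-1)k-O(\log k)$ auxiliary components, even though their own auxiliary components are plain copies. For attractors and minimal trap spaces, the density of the admissible family gives the worst-case cost up to $O(\log k)$ (Theorem 4.1). Value propagation, the type of control least affected by elimination, costs nothing for knockouts (Theorem 4.6). For interventions of size at most $\sigma k$, with $0<\sigma\le\sigma^*$ fixed, its cost is linear in $k$ while that of the other four types is at most logarithmic (Theorem 4.7).

We have not determined the logarithmic term in Theorem 4.1. For value propagation with a single phenotype, we only locate $h_{\mathrm{VP}}(\Sigma^k)$ between $(\log3-1)k-O(\log k)$ and $k$. Finally, our reductions can have exponentially large update functions, and they need not retain the interaction graph or the attractors of the original network. It would be interesting to know how the bounds change when both networks must be locally monotone, or when the fixed points must be preserved as well.
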